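\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Disc}{\textnormal{Disc}}
\newcommand{\Viab}{\textnormal{Viab}}
\newcommand{\Lead}{\textnormal{Lead}}
\newcommand{\R}{\mathbb{R}}

\title{When Does a Discriminating Kernel Certify Viability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liniger and Lygeros model the gridding error of a viability computation as an additive disturbance that the controller sees in advance. They state that every point in a cell of the resulting discriminating kernel can be kept in the kernel. We show that this is false, and determine what such a kernel does certify. For systems with finitely many inputs and bounded, uniformly continuous Jacobians, the answer depends on an index $\sigma$ that measures how the Jacobian varies with the input. The kernel certifies robust safety, up to constant factors and uniformly over constraints that may depend on a finite memory of the inputs, if and only if $\sigma<1$. For motion primitives on a connected Lie group, we ask for a chart in which, for every library, states near a compact ungridded kernel can be steered back into it in $k$ steps. Such a chart exists if and only if the group is solvable of derived length at most $k$. Two steps therefore suffice for the planar racing model. Its gridded kernel becomes a viability domain once the cells are widened by an explicit amount, which is asymptotically sharp in the worst case. Finally, for switched linear systems governed by an automaton, no algorithm can certify all of the discriminating kernel without also certifying unsafe states.
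\end{abstract}

\section{Introduction}
A receding horizon controller remains feasible if it keeps the state in a viability domain \cite{Aubin}. For nonlinear systems such domains are usually computed on a grid \cite{SP,CQS}. The true state is rarely a grid point, so the computation is useful only if its conclusion extends to nearby states.

The usual way to achieve this is to require one input that works for a whole cell \cite{RWR,LiLiu}. One may also let the input depend on the position in the cell, and check the true successor of every position \cite{Calbert}. In their work on autonomous racing, Liniger and Lygeros \cite{LL} propose a third way, which needs only unions of boxes. They replace the position in the cell by an additive disturbance, reveal it to the controller, and compute the discriminating kernel of this game. Their justification, however, exchanges two quantifiers: the input is chosen after the disturbance, while the disturbance that represents a given state depends on the input. We show that their algorithm can return a nonempty set when no state at all is viable. This raises the question that we study: \emph{for which systems does safety against a previewed disturbance imply safety of nearby states?} We make three contributions.

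First, for smooth systems with finitely many inputs we give a necessary and sufficient condition (Proposition~\ref{prop:main}). The guarantee in question allows constant factors, tolerates a small model mismatch, and covers constraints with a finite memory of the inputs. It holds exactly when a linear game, in which the disturbance acts as the control and the input as the adversary, is exponentially stabilizable. The closest work that we know is that of Liu and Ozay \cite{LiuOzay}. They also turn a previewed disturbance into a control, but use it to compare long previews with an infinite one, with rates for linear systems. For switched linear systems our game is a case of the one studied by Hu, Shen and Lee \cite{HSL}; what is new here is its equivalence with a property of the kernel. The sufficiency proof uses a companion state, as in approximate simulation \cite{GP}. The necessity proof passes from bounded responses to exponential decay, as is done for Lipschitz shadowing in \cite{PT}.

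Second, we consider planners that concatenate motion primitives on a Lie group \cite{FDF}, and ask how many steps are needed to return exactly to the ungridded kernel. The answer given in \cite{LL} is one. We prove that, in the best chart and for the worst library, it is the derived length of the group (Proposition~\ref{prop:lie}). The upper bound uses classical triangular coordinates \cite{WN}, and the lower bound holds in every chart. For the racing model we obtain a corrected guarantee with the disturbance bound of \cite{LL} unchanged (Proposition~\ref{prop:car}).

Third, we show that no other algorithm can certify the whole discriminating kernel soundly for general systems (Proposition~\ref{prop:undec}). An unseen disturbance of fixed size makes sound and complete synthesis possible \cite{LiLiu,Liu}. A previewed one does not, even for switched linear systems in dimension three.

Section~\ref{sec:model} introduces the systems and kernels, and Section~\ref{sec:counter} gives the counterexample. The general criterion is stated in Section~\ref{sec:index}. Sections~\ref{sec:lie} and~\ref{sec:car} treat Lie groups and the racing model, Section~\ref{sec:undec} proves the impossibility result, and Section~\ref{sec:concl} concludes. The two longer proofs are in Appendices~\ref{app:main} and~\ref{app:lie}.

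\section{System model and kernels}\label{sec:model}
\subsection{System model}
As in the path planner of \cite{LL}, a state $x$ consists of a vector in $\R^n$ and a mode in a finite set $Q$. It evolves by
\[
x^+=f(x,u),\qquad u\in U(x).
\]
The set $U(x)$ is finite, nonempty and depends only on the mode. The next mode depends only on the current mode and on $u$. Sums, distances and derivatives refer to the vector part, and two states are compared only when their modes agree. We write $\|\cdot\|$ for the infinity norm and $B$ for its closed unit ball. The grid is $X_r=2r\mathbb{Z}^n\times Q$, and the cell of a grid point $x$ is $x+rB$. Constraints are closed sets $K\subset\R^n\times Q$, imposed at the sampling instants.

\subsection{Viability, leadership and discriminating kernels}
The \emph{leadership kernel} $\Lead_\varepsilon(K)$ is the largest set $S\subset K$ in which every $x$ has an input with $f(x,u)+\varepsilon B\subset S$. It consists of the states that can be kept in $K$ against perturbations of size $\varepsilon$ that act after the input is chosen. For $\varepsilon=0$ such sets $S$ are the viability domains, and the largest is the viability kernel $\Viab(K)$.

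\begin{definition}
A set $D$ is a \textbf{$(\delta,r)$-domain} if
\begin{equation}\label{eq:domain}
\forall x\in D\quad\forall v\in\delta B\quad\exists u\in U(x):\qquad f(x,u)+v\in D+rB .
\end{equation}
The \textbf{discriminating kernel} $\Disc_\delta(K)$ is the largest $(\delta,0)$-domain in $K$. The \textbf{gridded kernel} $\Disc^r_\delta(K)$ is the largest $(\delta,r)$-domain in $K\cap X_r$.
\end{definition}

Largest domains exist because unions of domains are domains. Since the inputs are finite, the closure of a $(\delta,0)$-domain is again one, so $\Disc_\delta(K)$ is closed. The gridded kernel is called semi-finite in \cite{LL}. Algorithm~1 there is designed to return an $(Lr,r)$-domain in $K\cap X_r$, where $L$ is a Lipschitz constant of the maps $f(\cdot,u)$.

\section{Errors due to the order of play}\label{sec:counter}
Two guarantees are stated in \cite{LL} for Lipschitz systems. By Proposition~2(3) there, every $\hat x$ within $r$ of a point $x\in\Disc_{Lr}(K)$ has a successor in $\Disc_{Lr}(K)$. By Proposition~3(2) there, the union of the cells returned by Algorithm~1 is a viability domain. Both proofs apply \eqref{eq:domain} with $v=f(\hat x,u)-f(x,u)$. This is legitimate if the difference does not depend on $u$. In general both statements fail.

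For the first, take $a\ge r$, $u\in\{-1,1\}$ and $f(x,u)=u\min(|x|,a)$ on $\R$, so that $L=1$. Choosing $u$ with the sign of $v$ shows that $K=\{a\le|x|\le a+r\}$ equals $\Disc_r(K)$. The successors $\pm(a-r)$ of $\hat x=a-r$ lie outside $K$.

The second fails even if the disturbance is enlarged and the constraints are relaxed.

\begin{proposition}\label{prop:counter}
For all $C,M,r>0$ there are a scalar system with one mode, two inputs and $L=1$, and a compact set $K$, such that
\[
\Disc^r_{Cr}(K)\neq\emptyset\qquad\text{and}\qquad\Viab(K+MrB)=\emptyset .
\]
For $C=1$, Algorithm~1 of \cite{LL} returns every grid point of $K$.
\end{proposition}
\begin{IEEEproof}
Choose a grid point $a>(M+2)r$ and let
\[
f(x,u)=u\big(\min(|x|,a)-r/2\big),\qquad u\in\{-1,1\}.
\]
Let $D$ consist of the grid points with $a\le|x|\le a+(C+\frac12)r$, and put $K=D+rB$. For $x\in D$ and $|v|\le Cr$, choose $u$ with the sign of $v$. Then $|f(x,u)+v|=a-r/2+|v|$, so a nearest grid point lies in $D$. Thus $D$ is a $(Cr,r)$-domain. On $K+MrB$ we have $|x|>r$, hence $|f(x,u)|\le|x|-r/2$, and every trajectory leaves this set.

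For $C=1$ we have $D=\{\pm a\}$. At either point Algorithm~1 samples the disturbances $r$ and $-r$ and obtains the boxes $[-r/2,r]$ and $[-r,r/2]$. They overlap, so both points are kept.
\end{IEEEproof}

\section{A necessary and sufficient condition}\label{sec:index}
\subsection{The error game}
\begin{assumption}\label{as:smooth}
Each map $f(\cdot,u)$ is differentiable. Its Jacobian $A(x,u)$ is uniformly continuous in $x$, and $\|A(x,u)\|\le L$.
\end{assumption}

Property \eqref{eq:domain} can be used without exchanging quantifiers. Next to the true state $\hat x$, the controller stores a companion state $x\in D$. It \emph{chooses} a disturbance $v$, obtains an input and a new companion from \eqref{eq:domain}, and applies this input to the true system. It must choose $v$ so that $\hat x-x$ stays small whichever input comes back.

To linearize this game, fix a state $y$ and a horizon $N$. Let $\omega$ range over the input words of length $|\omega|\le N$ that are admissible from $y$, and let $y_\omega$ be the state reached by $\omega$. Words of length $N$ are called \emph{leaves}. For families of vectors $v=(v_\omega)$ and $d=(d_\omega)$, define $e_\omega=e_\omega(v,d)$ by
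\begin{equation}\label{eq:game}
e_\emptyset=d_\emptyset,\qquad e_{\omega u}=A(y_\omega,u)\,e_\omega-v_\omega+d_{\omega u}.
\end{equation}
This is linear in $(v,d)$. Note that $v_\omega$ is the same for all continuations $u$. The norm of a family is the largest norm of its entries. A single vector $e$ stands for the family with $d_\emptyset=e$ and all other entries zero.

\begin{definition}
The \textbf{index} of the system is $\sigma=\inf_{N\ge1}\gamma_N^{1/N}$, where
\[
\gamma_N=\inf_{C>0}\ \sup_{y,\ \|e\|\le1}\ \min_{\|v\|\le C}\ \max_{|\omega|=N}\|e_\omega(v,e)\| .
\]
\end{definition}

Concatenating and rescaling families gives $\gamma_{N+N'}\le\gamma_N\gamma_{N'}$, so $\sigma=\lim\gamma_N^{1/N}$. Taking $v=0$ gives $\sigma\le L$, but $\sigma$ can be much smaller.

For example, consider a system $f(x,u)=A_ux+b_u$ with one mode, in which exactly two matrices $A_1,A_2$ occur. Put $\Delta=(A_1-A_2)/2$. The choice $v_\omega=\frac12(A_1+A_2)e_\omega$ gives $e_\omega=\pm\Delta^Ne$ at the leaves. Conversely, for any $v_\omega$ the two possible successors differ by $2\Delta e_\omega$, so one of them does not decrease $\|\Delta^{N-|\omega|}e_\omega\|$. Hence $\gamma_N=\|\Delta^N\|$, and $\sigma$ is half the spectral radius of $A_1-A_2$.

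\subsection{Characterization of the guarantee}
A \emph{constraint with finite memory} is a closed constraint for the system extended by a finite automaton that reads the inputs. The automaton affects neither the dynamics nor the admissible inputs, and its state is counted as part of the mode. Ordinary constraints are included, as are obstacles that appear at a given time.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{as:smooth} the following are equivalent:
\begin{itemize}
\item[1)] $\sigma<1$.
\item[2)] There are $C,M,r_0>0$ such that, for all $0<r\le r_0$ and all constraints $K$ with finite memory,
\begin{equation}\label{eq:sound}
\Disc_{Cr}(K)+rB\ \subset\ \Lead_{2r}(K+MrB).
\end{equation}
\item[3)] Statement 2) holds with $\Disc^r_{Cr}(K)$ in place of $\Disc_{Cr}(K)$.
\end{itemize}
If $\sigma>1$, then 2) fails even with $\Viab$ in place of $\Lead_{2r}$.
\end{proposition}
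\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Thus, when $\sigma<1$, every point of every certified cell is safe up to a margin of order $r$, even under a model mismatch of one cell width per step. The result also measures the value of information. Previewing a small disturbance is worth at most a constant factor, in the sense of \eqref{eq:sound}, exactly when $\sigma<1$.

\section{Motion primitives on a Lie group}\label{sec:lie}
Proposition~\ref{prop:main} keeps the state near the kernel. We now ask when the state can be returned to the kernel exactly, as intended in \cite{LL}, if more than one step is allowed.

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$. A \emph{chart} is a diffeomorphism $\chi$ from a nonempty open set $\Omega\subset\R^n$ onto an open subset of $G$. A \emph{planner} consists of modes and inputs as in Section~\ref{sec:model}, together with a primitive $g_u\in G$ for each input. In the chart it reads
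\[
f(x,u)=\chi^{-1}\big(\chi(x)\,g_u\big),
\]
and an input is allowed only where this is defined. The chart determines how the disturbance is added.

\begin{definition}
A chart has the \textbf{$k$-step return property} if, for every planner and every compact $K\subset\Omega\times Q$, there are $C,r_0>0$ with the following property. For all $0<r\le r_0$ and every closed $(Cr,0)$-domain $D\subset K$, each state of $D+rB$ can be steered into $D$ in $k$ undisturbed steps.
\end{definition}

A state in $D$ can stay in $D$, so it makes no difference whether we require exactly or at most $k$ steps. Recall that $G$ is solvable of derived length at most $k$ if $\mathfrak g^{(k)}=0$, where $\mathfrak g^{(0)}=\mathfrak g$ and $\mathfrak g^{(j+1)}=[\mathfrak g^{(j)},\mathfrak g^{(j)}]$.

\begin{proposition}\label{prop:lie}
Let $k\ge1$. The group $G$ has a chart with the $k$-step return property if and only if it is solvable of derived length at most $k$. If such a group is simply connected, the chart can be chosen to map $\R^n$ onto $G$.
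\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lie}.
\end{IEEEproof}

A one-step guarantee for all libraries is therefore available only on abelian groups. On $SE(2)$ and $SE(2)\times\R$ the optimal number of steps is two. On $SO(3)$ and $SE(3)$ no number of steps works for all libraries, in any chart.

\section{Kernel for the racing model}\label{sec:car}
\subsection{Reconstructing viable controls}
Let $p=(X,Y)$ be the position and $\varphi$ the unwrapped heading. The planner of \cite{LL} is
\begin{equation}\label{eq:car}
p^+=p+R(\varphi)z_u,\qquad\varphi^+=\varphi+\theta_u ,
\end{equation}
where $R(\varphi)$ is the rotation matrix, and $z_u$ and $\theta_u$ are the displacement and turning angle of a constant velocity segment. Suppose that every $z_u$ has Euclidean length at most $\ell$. Then $L=1+\ell$ is a Lipschitz constant.

\begin{proposition}\label{prop:car}
For the model \eqref{eq:car} and every $r>0$, the following hold:
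\begin{itemize}
\item[1)] If $D$ is an $(Lr,0)$-domain, every state of $D+rB$ can be steered into $D$ in two steps.
\item[2)] If $D$ is an $(Lr,r)$-domain and $E=[-Lr,Lr]^2\times[-r,r]$, then $D+E$ is a viability domain.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Let $x\in D$ and $\hat x-x\in E$. Since $E\subset LrB$, we may apply \eqref{eq:domain} with $v=\hat x-x$, which does not depend on the input. We obtain $u$ and $x^+=f(x,u)+v-w\in D$, where $w=0$ in case 1) and $\|w\|\le r$ in case 2). Then
\[
f(\hat x,u)-x^+=\big((R(\hat\varphi)-R(\varphi))z_u,\ 0\big)+w .
\]
The first term has norm at most $\ell|\hat\varphi-\varphi|\le\ell r$. So the new error lies in $E$, which proves 2). If $w=0$, the heading error vanishes after one step, and the whole error vanishes after the second.
\end{IEEEproof}

The predictive controller of \cite{LL} thus becomes recursively feasible for the planning model if its states are constrained to $D+E$ rather than to the cells. For $r=0.02$, segments of $0.16$\,s and a top speed of $3.4$\,m/s, the widening $\ell r$ is about $1.1$\,cm. The proof also covers mode-dependent constants, provided that the constant of each mode is at least one plus the displacement length of every primitive leading to it.

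The same choice of $v$ in \eqref{eq:game} gives $\gamma_2=0$, so $\sigma=0$. This depends on the coordinates. In terms of $b=R(-\varphi)p$, the model reads $b^+=R(-\theta_u)(b+z_u)$. Suppose that the turning angles $0$ and $\pm2\pi/3$ are always admissible. The mean of $|R(-\theta)e-v|_2^2$ over these three angles is $|e|_2^2+|v|_2^2$, so $\sigma\ge1$. In these coordinates \eqref{eq:sound} fails for the same car.

\subsection{The widening is necessary}
Let $0<r\le1$ and $\delta=Lr$. Take $\ell_1<\ell_2$ with mean $\bar\ell\in[0,2]$. In an initial mode, let $D$ contain only the origin, and allow two straight primitives. Primitive $i$ has signed length $\ell_i$ and leads to mode $i$. Let $P_i$ be the set of grid points within $\delta+r$ of $c_i=(\ell_i,0,0)$, and put
\[
D=P_1\cap\{Y\ge2r\}\ \text{ in mode }1,\qquad D=P_2\cap\{Y\le0\}\ \text{ in mode }2 .
\]
For each point of $P_i$, add a primitive that takes it to $c_i$. These primitives are admissible in mode $i$ and in a further mode $i'$, and they lead to $i'$, where we put $D=P_i$. Then $D$ is a $(\delta,r)$-domain: at the origin, use primitive 1 if $v_Y\ge r$ and primitive 2 otherwise.

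The state $(0,\ r-\bar\ell\sin r,\ r)$ lies in the cell of the origin. Primitive $i$ takes it to $Y=r+(\ell_i-\bar\ell)\sin r$. The cells of mode 1 lie in $\{Y\ge r\}$ and those of mode 2 in $\{Y\le r\}$. Both successors therefore miss the cells by at least
\[
\tfrac12(\ell_2-\ell_1)\sin r .
\]
So the cells of a gridded kernel of \eqref{eq:car} need not form a viability domain. Now take $\ell_2=-\ell_1=\ell$, and $r$ so small that the added primitives have displacement at most $\ell$. This shows that the widening $\ell r$ in Proposition~\ref{prop:car} cannot be replaced by anything below $\ell\sin r$. The library and constraint here are purpose-built, and we make no claim that the particular kernels computed in \cite{LL} contain such cells.

\section{Limits of algorithmic certification}\label{sec:undec}
Every state of $\Disc_\delta(K)$ is viable, since $v=0$ is allowed. One might hope that the slack $\delta$ lets some other algorithm certify these states. It does not.

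\begin{proposition}\label{prop:undec}
Let $\delta=1/20$. An instance consists of a system $f(x,u)=A_ux$ on $\R^3$ with finitely many modes and rational matrices of norm at most $2$, a constraint $K$ that is a rational box (possibly empty) in each mode, and a rational state $x_0$. No algorithm accepts every instance with $x_0\in\Disc_\delta(K)$ while accepting no instance with $x_0\notin\Viab(K+\delta B)$.
\end{proposition}
\begin{IEEEproof}
The deterministic two-counter machines that never halt from zero counters are not recursively enumerable \cite{Minsky}. Take a machine that decrements only nonzero counters, and in which each branch of a zero test leads to a location of its own. We use the standard encoding $\xi_i=2^{-c_i}$ of the counters $c_i$, add a coordinate $z$, and start from $(\xi_1,\xi_2,z)=(1,1,0)$.

Each program location is a mode. Its instruction is an input with matrix $\operatorname{diag}(\lambda_1,\lambda_2,2)$, where $\lambda_i$ is $1/2$ if counter $i$ is incremented, $2$ if it is decremented, and $1$ otherwise. A test has two inputs, one for each branch. The constraint is $2B$, with three exceptions. After the zero branch of a test of $c_i$ we add $\xi_i\ge3/4$. After the other branch we add $\xi_i\le3/4$. At the halting location the constraint is empty.

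Every location also has an \emph{escape} input. It has the identity matrix and leads to a mode with constraint $2B\cap\{z\ge2\delta\}$. From there the zero matrix leads to a final mode with constraint $2B$, where the zero matrix is applied forever.

Finally, make one copy $(q,P)$ of each mode $q$ for each signed permutation matrix $P$, with the constraint transformed by $P$. Replace an input from $q$ to $q'$ with matrix $A$ by inputs from $(q,P)$ to $(q',P')$ with matrices $P'AP^{-1}$, for all $P,P'$. Start with $P=I$, and write $(\xi,z)=P^{-1}x$ in mode $(q,P)$.

Without a disturbance $z$ stays zero. An escape then violates $K$ by $2\delta$, and a wrong branch violates it by at least $1/4$. A trajectory in $K+\delta B$ must therefore follow the machine. So $x_0\notin\Viab(K+\delta B)$ if the machine halts.

Suppose that it does not halt, and let $\xi^*$ be its exact encoded run. Having seen $v\in\delta B$, the controller chooses $P'$ so that the last coordinate of $P'^{-1}v$ is $\|v\|$. While $z<2\delta$ it follows the machine. Then
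\[
z^+=2z+\|v\|<5\delta,\qquad\|\xi^+-\xi^{*+}\|\le2\|\xi-\xi^*\|+\|v\| .
\]
By induction $\|\xi-\xi^*\|\le z<1/4$, so all constraints hold. If $z$ reaches $2\delta$, the controller escapes. This yields $2\delta\le z\le6\delta$ and $\|\xi\|\le1+6\delta$, after which the state is safe forever. Hence $x_0\in\Disc_\delta(K)$. An algorithm as in the statement would thus accept exactly the machines that never halt.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Safety against a previewed disturbance does not by itself extend to nearby states. Under Assumption~\ref{as:smooth} it does so, in the uniform sense of \eqref{eq:sound}, exactly when $\sigma<1$. For motion primitives, the least number of steps that guarantees an exact return for all libraries is the derived length of the group. The racing planner of \cite{LL} can be certified because a heading error is cancelled in one step and the resulting position error in the next. Our necessity proof uses constraints with finite memory, and we do not know which systems satisfy \eqref{eq:sound} when only constraints without memory are admitted.

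\appendices
\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\subsection{Linearization}
Fix $N$ and $c$. Consider two trajectories that start within $cr$ of $y$ and follow the same word of length at most $N$, with
\[
\hat x_{\omega u}=f(\hat x_\omega,u)+rd_{\omega u},\qquad
x_{\omega u}=f(x_\omega,u)+rv_\omega-rw_{\omega u}.
\]
Here $d$ is the mismatch, $v$ the previewed disturbance and $w$ the rounding error, all bounded by $c$. Put $d_\emptyset=(\hat x_\emptyset-x_\emptyset)/r$ and $w_\emptyset=0$. By the Lipschitz bound, both trajectories stay within $O(r)$ of $y_\omega$. Uniform continuity of the Jacobians gives
\[
f(\hat x_\omega,u)-f(x_\omega,u)=A(y_\omega,u)(\hat x_\omega-x_\omega)+o(r).
\]
By induction along the word,
\begin{equation}\label{eq:lin}
\hat x_\omega-x_\omega=r\,e_\omega(v,d+w)+o(r)\qquad(r\to0),
\end{equation}
uniformly in $y$, the word and the perturbations. Only the entries along $\omega$ enter this formula.

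\subsection{Sufficiency}
Let $\sigma<1$. Choose $N$ and $C_0$ such that, for all $y$ and $\|e\|\le1$, some $v$ with $\|v\|\le C_0$ gives leaf errors at most $1/2$. Adding a memory does not affect this choice. Put
\[
\Lambda=\sum_{j<N}L^j,\qquad\rho=2(3\Lambda+1),\qquad C=C_0\rho,\qquad M=\max(1,L)^N\rho+(C+3)\Lambda .
\]
Both kernels in the proposition are $(Cr,r)$-domains, so let $D\subset K$ be any such domain.

Suppose that the true state $\hat x$ is within $\rho r$ of a companion $x\in D$. For the root $y=\hat x$ and the initial error $(\hat x-x)/r$, choose $v$ with $\|v\|\le C$ and leaf errors at most $\rho/2$. After the word $\omega$, apply \eqref{eq:domain} to the companion with the disturbance $rv_\omega$. This gives an input, which we apply to the true system, and a new companion in $D$.

At each step the mismatch is at most $2r$ and the rounding error at most $r$. By \eqref{eq:lin}, the distance between the two states after $N$ steps is at most
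\[
(\rho/2+3\Lambda)r+o(r)\le\rho r
\]
for all $r$ below some $r_0$ independent of $D$ and $\hat x$. At intermediate steps the Lipschitz bound keeps the distance at most $Mr$. Repeating the procedure keeps the true state in $K+MrB$ forever. Since $\rho\ge1$, this proves 2) and 3).

\subsection{Necessity}
Assume 2) or 3), with constants $C$ and $M$.

\emph{Step 1: from obstacles to a linear estimate.} Fix $y$, $N$ and a family $d$ with $\|d_\emptyset\|\le1$ and $\|d\|\le2$. We claim that there are families $v,w$ with $\|v\|\le C$, $\|w\|\le1$ and $w_\emptyset=0$ such that
\begin{equation}\label{eq:claim}
\|e_\omega(v,d+w)\|\le M+2\quad\text{at all leaves.}
\end{equation}

Suppose not. Consider the $N$-round game in which a first player picks $v_\omega\in CB$, a second picks $u$, and the first then picks $w_{\omega u}\in B$. A strategy of the first player amounts to a pair of families $(v,w)$, and none achieves \eqref{eq:claim}. By backward induction, the second player has a strategy that forces $\|e_\omega\|>M+2$ at the leaf reached.

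Let $x_\emptyset$ be a grid point within $r$ of $y$, and define
\[
\hat x_\emptyset=x_\emptyset+rd_\emptyset,\qquad\hat x_{\omega u}=f(\hat x_\omega,u)+rd_{\omega u}.
\]
Let the memory record the input word for $N$ steps and then enter an absorbing state. Let $K$ be the whole space, except that the open ball of radius $(M+1)r$ about $\hat x_\omega$ is removed when the memory holds the leaf $\omega$. Under the mismatch $rd$, every input word takes $\hat x_\emptyset$ to the center of a removed ball. Hence $\hat x_\emptyset\notin\Lead_{2r}(K+MrB)$.

Starting from $x_\emptyset$, answer each previewed disturbance with the strategy of the second player. In case 3) round to a nearest grid point after each step, and in case 2) take $w=0$. For small $r$, \eqref{eq:lin} shows that the state at time $N$ lies outside the removed ball. Afterwards any input is safe. The states visited under all disturbance sequences form a domain in $K$, so $x_\emptyset$ belongs to the kernel in question. As $\|\hat x_\emptyset-x_\emptyset\|\le r$, this contradicts the assumed inclusion and proves the claim.

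If 2) is assumed only with $\Viab$, the same argument applies with $w=0$ and no mismatch. It gives $\gamma_N\le M+2$ for all $N$, hence $\sigma\le1$. This proves the last sentence of the proposition.

\emph{Step 2: removing the rounding error.} Let $\|d\|\le1$, and let $v^0,w^0$ be given by Step 1. Given $w^{i-1}$ with $\|w^{i-1}\|\le2^{1-i}$, apply Step 1 to $-2^iw^{i-1}$ and divide by $2^i$. This gives $\|v^i\|\le2^{-i}C$, $\|w^i\|\le2^{-i}$, $w^i_\emptyset=0$ and
\[
\|e_\omega(v^i,w^i-w^{i-1})\|\le2^{-i}(M+2)\quad\text{at all leaves.}
\]
Sum over $i$, so that the $w^i$ telescope, and put $M'=2(M+2)$. After rescaling, we find that for all $y$, $N$ and $d$ there is a family $v$ with
\begin{equation}\label{eq:gain}
\|v\|\le2C\|d\|,\qquad\max_{|\omega|=N}\|e_\omega(v,d)\|\le M'\|d\| .
\end{equation}

\emph{Step 3: from boundedness to decay.} Fix $y$, $\|e\|\le1$ and $N\ge2M'^2$. For $j=1,\dots,N$, apply \eqref{eq:gain} with horizon $j$ and $d=e$. Call the resulting families $v^{(j)}$ and $e^{(j)}$, and put
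\[
\bar v_\omega=\frac1N\sum_{j=|\omega|+1}^{N}v^{(j)}_\omega,\qquad
\bar e_\omega=\frac1N\sum_{j=|\omega|+1}^{N}e^{(j)}_\omega .
\]
Then $\bar e_\emptyset=e$, and $\bar e$ vanishes at the leaves. Moreover,
\[
\bar e_{\omega u}=A(y_\omega,u)\bar e_\omega-\bar v_\omega-d'_{\omega u},\qquad
d'_{\omega u}=\frac1N\,e^{(|\omega|+1)}_{\omega u}.
\]
With $d'_\emptyset=0$ we have $\|d'\|\le M'/N$. Let $v'$ be given by \eqref{eq:gain} for $d'$. When the two solutions are added, the terms $d'$ cancel. Hence at all leaves
\[
\|e_\omega(\bar v+v',e)\|\le M'^2/N\le1/2,
\]
while $\|\bar v+v'\|\le4C$. Thus $\gamma_N\le1/2$ and $\sigma<1$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:lie}}\label{app:lie}
\subsection{Solvable groups have the return property}
Let $\mathfrak g^{(k)}=0$, and suppose first that $G$ is simply connected. In a simply connected Lie group, a connected normal Lie subgroup is closed and simply connected, its quotient is simply connected, and the quotient map has a smooth global section \cite[Section 3.18]{Var}. Apply this along the derived series $G=G_0\supset\dots\supset G_k=\{1\}$. We obtain surjective homomorphisms $\pi_i:G_{i-1}\to\R^{n_i}$ with kernel $G_i$ and smooth sections $s_i$. Each $h\in G_{i-1}$ is uniquely $h's_i(\pi_ih)$ with $h'\in G_i$. Hence
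\[
\chi(x^1,\dots,x^k)=s_k(x^k)\cdots s_1(x^1)
\]
is a diffeomorphism from $\R^n$ onto $G$.

Put $h_0=g_u$ and define $h_i$ by
\[
s_i(x^i)\,h_{i-1}=h_i\,s_i(x^i+\pi_ih_{i-1}).
\]
Inductively $h_i\in G_i$, and $h_i$ depends smoothly on $x^1,\dots,x^i$ and on no other block. Therefore
\begin{equation}\label{eq:tri}
f^i(x,u)=x^i+b^i(x^1,\dots,x^{i-1},u),\qquad b^i=\pi_ih_{i-1}.
\end{equation}

Let $x\in D$, and apply \eqref{eq:domain} with $v=\hat x-x$. The new error is $b(\hat x,u)-b(x,u)$. If the first $j\ge0$ blocks of the old error vanish, the first $j+1$ blocks of the new one vanish. So $\hat x=x\in D$ after $k$ steps. To bound the disturbances used, let $\lambda\ge1$ be a Lipschitz constant of the maps $b(\cdot,u)$ on a ball containing $K+B$. For $r\le\lambda^{-k}$ all errors are at most $\lambda^kr$, so $C=\lambda^k$ suffices.

For general $G$, construct $\chi$ on the universal cover. Restrict it to an open set $\Omega$ so small that the covering map is injective on $\chi(\Omega)^{-1}\chi(\Omega)$. Then $\chi$ projects to a chart of $G$, in which each primitive that is allowed somewhere acts through a single lift. So \eqref{eq:tri} still holds. For small $r$ the true states stay in $\Omega$, because they are within $Cr$ of $K$.

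\subsection{The return property forces solvability}
Fix any chart. For $\xi\in\mathfrak g$, consider the vector field
\[
X_\xi(y)=\frac{d}{dt}\Big|_{t=0}\chi^{-1}\big(\exp(t\xi)\chi(y)\big),\qquad y\in\Omega .
\]
For each $y$, the map $\xi\mapsto X_\xi(y)$ is a linear isomorphism onto $\R^n$, and $[X_\xi,X_\eta]=-X_{[\xi,\eta]}$. Since left and right multiplications commute, every planner satisfies
\begin{equation}\label{eq:inv}
A(y,u)X_\xi(y)=X_\xi(f(y,u)).
\end{equation}

\emph{Step 1: a flag determined by the chart.} We construct subspaces $\mathfrak n_j\subset\mathfrak g$ and $W_j\subset\R^n$ such that $\{X_\xi(y):\xi\in\mathfrak n_j\}=W_j$ for every $y$. Start with $\mathfrak n_0=0$ and $W_0=0$, and put
\begin{equation}\label{eq:flag}
\mathfrak n_{j+1}=\{\xi:\ X_\xi(y)-X_\xi(y')\in W_j\ \text{ for all }y,y'\in\Omega\}.
\end{equation}
This space contains $\mathfrak n_j$. Hence $\{X_\xi(y):\xi\in\mathfrak n_{j+1}\}$ contains $W_j$, and its image modulo $W_j$ does not depend on $y$. It is therefore independent of $y$, and we call it $W_{j+1}$.

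For $\xi,\eta\in\mathfrak n_{j+1}$, the derivatives of $X_\xi$ and $X_\eta$ take values in $W_j$, and so does their bracket. Thus $[\mathfrak n_{j+1},\mathfrak n_{j+1}]\subset\mathfrak n_j$. If $W_k=\R^n$, then $\mathfrak n_k=\mathfrak g$ and $\mathfrak g^{(k)}=0$. It remains to show that the return property fails if $W_k\ne\R^n$.

\emph{Step 2: a planner that tests the flag.} The conditions in \eqref{eq:flag} are linear in $\xi$. So there is a nonempty finite set $S\subset\Omega$ such that, for all $j<k$, it is enough to impose them for $y,y'\in S$. Take the modes $(j,y)$ with $0\le j\le k+1$ and $y\in S$. For $j<k$, the inputs in mode $(j,y)$ are indexed by $y'\in S$. Input $y'$ has the primitive $\chi(y)^{-1}\chi(y')$ and leads to $(j+1,y')$.

Choose $\alpha>0$ with $S+\alpha B\subset\Omega$, and let $K$ be $y+\alpha B$ in mode $(j,y)$. For $z\in y+\alpha B$, the primitive $\chi(z)^{-1}\chi(y)$ maps a neighborhood of $z$ into $y+\frac\alpha2B$. Finitely many of these neighborhoods cover $y+\alpha B$. Use their primitives as the inputs of the modes $(k,y)$ and $(k+1,y)$, all leading to $(k+1,y)$. From these modes the state can be kept in $K$ forever against disturbances of size $\alpha/2$.

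\emph{Step 3: a state that cannot return.} Let $\hat x$ be a point $y_0\in S$ in mode $(0,y_0)$, and take $e\notin W_k$ with $\|e\|=1$. Consider \eqref{eq:game} with root $\hat x$ and horizon $k$. Suppose that the error at a point $y\in S$ lies outside $W_{j+1}$, where $j<k$. It is then $X_\xi(y)$ for some $\xi\notin\mathfrak n_{j+1}$. By \eqref{eq:inv}, its possible successors are $X_\xi(y')-v_\omega$ with $y'\in S$. By the choice of $S$, they do not all lie in $W_j$. Hence, for every family $v$, some leaf error lies outside $W_0=0$.

Fix any $C$. By compactness there is an $\varepsilon>0$ such that every $v$ with $\|v\|\le C$ leaves an error larger than $2\varepsilon$ at some leaf. By backward induction, the player choosing the inputs has a strategy that forces such an error. Let $K_r$ be $K$ with the open ball of radius $\varepsilon r$ about $y$ removed in each mode $(k,y)$, and let $D=\Disc_{Cr}(K_r)$.

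The maps $f(\cdot,u)$ are smooth near the finitely many states $y_\omega$, so \eqref{eq:lin} applies. For small $r$, the strategy keeps the trajectory from $\hat x-re$ in $K_r$ for $k$ steps against all disturbances in $CrB$. By Step 2 it can then stay in $K_r$ forever. Hence $\hat x\in D+rB$. But every undisturbed trajectory from $\hat x$ is, after $k$ steps, at a point $y$ in mode $(k,y)$, which is not in $D$. Since $C$ was arbitrary, the return property fails. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{SP} P. Saint-Pierre, ``Approximation of the viability kernel,'' \emph{Appl. Math. Optim.}, vol. 29, 1994.
\bibitem{CQS} P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, ``Set-valued numerical analysis for optimal control and differential games,'' in \emph{Stochastic and Differential Games}. Birkh\"auser, 1999.
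\bibitem{RWR} G. Reissig, A. Weber, and M. Rungger, ``Feedback refinement relations for the synthesis of symbolic controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{LiLiu} Y. Li and J. Liu, ``Invariance control synthesis for switched systems: An interval analysis approach,'' arXiv:1608.08683.
\bibitem{Calbert} J. Calbert, S. Mattenet, A. Girard, and R. M. Jungers, ``Memoryless concretization relation,'' arXiv:2403.09556.
\bibitem{LL} A. Liniger and J. Lygeros, ``Real-time control for autonomous racing based on viability theory,'' arXiv:1701.08735. Statement numbers refer to the accepted preprint.
\bibitem{LiuOzay} Z. Liu and N. Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660.
\bibitem{HSL} J. Hu, J. Shen, and D. Lee, ``Resilient stabilization of switched linear control systems against adversarial switching,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 3820--3834, 2017.
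\bibitem{GP} A. Girard and G. J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{PT} S. Yu. Pilyugin and S. Tikhomirov, ``Lipschitz shadowing implies structural stability,'' \emph{Nonlinearity}, vol. 23, 2010.
\bibitem{FDF} E. Frazzoli, M. A. Dahleh, and E. Feron, ``Maneuver-based motion planning for nonlinear systems with symmetries,'' \emph{IEEE Trans. Robot.}, vol. 21, 2005.
\bibitem{WN} J. Wei and E. Norman, ``On global representations of the solutions of linear differential equations as a product of exponentials,'' \emph{Proc. Amer. Math. Soc.}, vol. 15, 1964.
\bibitem{Liu} J. Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2017.
\bibitem{Minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
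\bibitem{Var} V. S. Varadarajan, \emph{Lie Groups, Lie Algebras, and Their Representations}. Springer, 1984.
\end{thebibliography}

\end{document}
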